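# From Bounded to Unbounded Observation in Patrolling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrols that protect critical infrastructure are often optimized against an attacker who reacts only to their last $h$ positions. Such a patrol may fail against an attacker who watches longer. We show how to repair it in the general Markov model of Nagórko et al., with bounded attack durations and payoffs in $[0,1]$. Any strategy with value $\xi$ against observation length $h$ can be turned into a finite hidden Markov model with value at least $\xi-O(h^{-2/d})$ against an attacker who sees the entire history. Here $d$ is an explicit dimension, measured at any set of locations that meets every cycle, and the constant depends only on $d$, the graph and the attack duration. The exponent $2/d$ is optimal for every $d\ge2$: there are games, depending on $h$ and having polylogarithmically many locations, that attain the bound up to logarithmic factors.

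## 1 INTRODUCTION

A port or an offshore installation is patrolled in plain sight, and its defender rarely knows how patient the opponent is. A security guarantee is therefore most useful when it does not depend on how much of the patrol the attacker remembers. The assumption that the attacker remembers little is nevertheless attractive, because it makes the optimization tractable.

Nagórko et al. [2024] developed this approach in a general model. Their Theorems 2.1 and 4.1 give a finite formula for the value of a hidden Markov strategy against a finite set of observations, and their algorithm SHIELD maximizes it by linear programming. The guarantee covers only the assumed observation length $h$. In their experiments, an attacker with length $h+1$ escapes detection. The lifted Markov chains of John et al. [2026] are likewise evaluated against an attacker who conditions on the current location.

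Another line of work treats the unrestricted attacker directly. For perfect detection, Brázdil et al. [2015] compute finite-memory $\varepsilon$-optimal strategies in exponential time. Klaška et al. [2018] accompany strategy synthesis with upper bounds on protection. Klaška et al. [2021] prove that finite memory approaches the optimum under imperfect detection too. To our knowledge, no earlier result quantifies how quickly the bounded-observation value approaches the unrestricted one.

In this work we extend the guarantee of Nagórko et al. to the unrestricted attacker and find the optimal exponent of the resulting loss. We assume bounded attack durations and payoffs in $[0,1]$ throughout. The contributions are the following.

1. We convert any strategy into a finite hidden Markov model whose unrestricted value is at most $O(h^{-2/d})$ below the original value against length $h$. All constants are explicit (Theorem 3.1).
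2. For every $d\ge2$, we match this bound up to logarithmic factors with games that depend on $h$. They have one patrolling unit, equal target values and attacks lasting three turns (Theorem 4.1).
3. On a fixed graph of out-degree $\Delta\ge8$, with three-turn attacks and targets depending on $h$, we place the worst-case exponent between $2/\Delta$ and $2/(\Delta-7)$ (Theorem 4.2).

A small game will illustrate the definitions.

**Example 1.1.** A boat leaves a harbor $o$ for a buoy $a$, then shuttles between buoys $a$ and $b$ until it returns. The routes are $oa,ab,ba,ao,bo$. There is one attack plan, lasting three turns. The defender receives $1$ if the boat's path during the attack starts at $o$ or is one of $aba$, $bao$, $boa$. Otherwise the defender receives $0$.

## 2 THE MODEL

### 2.1 STRATEGIES AND VALUES

We use the formulation of Nagórko et al. [2024]. Let $(L,R)$ be a finite directed graph without dead ends. A **history** is a nonempty finite path. Its length is its number of vertices, and $L^k$ is the set of paths of length $k$. A **defender strategy** is a probability measure $\mu$ on infinite paths.

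Write $P(w)$ for the probability that the path begins with $w$, and $P(a\mid w)=P(wa)/P(w)$. Let $\mu_w$ be the conditional law, given this beginning, of the path from the last vertex of $w$ onwards. Conditions of probability zero are always omitted.

There is a finite set $T$ of **attack plans**. Plan $j$ gives the defender a payoff $G_j\in[0,1]$ that depends on the first $\tau$ vertices of a path. We may assume $\tau\ge3$. Let $G_j^t$ be $G_j$ applied after deleting the first $t$ vertices. The **value** of $\mu$ is
$$V(\mu)=\inf_w\ \min_{j\in T}\int G_j\,d\mu_w .$$
Its value against a finite set $I$ of histories is
$$V_I(\mu)=\inf_{\theta\ge0}\ \min_{i\in I}\ \min_{j\in T}\ \mathrm E\big(G_j^{\theta+|i|-1}\ \big|\ \text{the path follows $i$ from time }\theta\big).$$
Write $V_h$ when $I=L^h$. Let $V^*$ and $V_h^*$ be the suprema of $V$ and $V_h$ over all strategies. Averaging gives $V(\mu)\le V_h(\mu)$, so
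$$\operatorname{gap}(h)=V_h^*-V^*\ge0 .$$

A strategy has a **hidden Markov model** if it is the image of a stationary Markov chain on a finite set $S$ under a map $S\to L$.

### 2.2 TIME-INVARIANCE

A standard averaging argument allows us to work with shift-invariant strategies. All proofs are in the Appendix.

**Lemma 2.1.** *Let the histories in $I$ have length at most $h$. For every strategy $\mu$ there is a shift-invariant Markov strategy $\mu'$ of order $h+\tau-2$ with $V_I(\mu')\ge V_I(\mu)$. If $I=L^h$, then also $\int G_j\,d\mu'_w\ge V_h(\mu)$ for all $j$ and all $|w|\le h$.*

Nagórko et al. [2024, Section 2.4.4] leave open whether every strategy can be approximated against $I$ by one that uses finitely many transition probabilities. For finite $I$, the lemma shows that this is possible without loss. It also shows that $V_h^*$ is the number approximated by SHIELD on the space of all paths of length $h+\tau-1$.

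### 2.3 FORECASTS AND CHECKPOINTS

A **residual payoff** at $l\in L$ is a function $q\mapsto G_j(uq)$ on paths $q$ starting at $l$, where $ul$ is a path and $1\le|u|\le\tau-2$. It describes an attack already in progress. The **dimension** $d(l)$ is the dimension of the span of these functions and the constant $1$.

If $w$ ends at $l$, its **forecast** $y(w)$ is the vector of $\mu_w$-expectations of all residual payoffs at $l$. Forecasts at $l$ lie in an affine space of dimension $d(l)-1$. They play the role of the *characteristics* of Brázdil et al. [2015].

In a **patrolling game**, the plans are targets with values $v_j\in[0,1]$ and durations $\tau_j\le\tau$. A coverage function $\Gamma:L\times T\to[0,1]$ determines
$$G_j(p)=v_j\Big(1-\prod_{t=0}^{\tau_j-1}\big(1-\Gamma(p_t,j)\big)\Big).$$

**Lemma 2.2.** *The dimension $d(l)$ is at most the number of paths of length $\tau-1$ starting at $l$. In a patrolling game, also $d(l)\le1+(\tau-2)|T|$.*

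We call $F\subseteq L$ a set of **checkpoints with spacing $\lambda$** if every path of length $\lambda$ meets $F$. The choice $F=L$, $\lambda=1$ is always available. Only the dimensions at checkpoints will matter.

## 3 AN UPPER BOUND THEOREM

### 3.1 A GUARANTEE AGAINST ALL HISTORIES

**Theorem 3.1.** *Let $F$ be a set of checkpoints with spacing $\lambda$, and suppose $d(l)\le d$ on $F$. Let $0<\varepsilon\le1$ and $M=(8\sqrt d/\varepsilon)^{d/2}$. If $h\ge\lambda|F|M$, then for every strategy $\mu$ there is a strategy $\nu$ with a hidden Markov model such that*
$$V(\nu)\ge V_h(\mu)-(\tau-2)\varepsilon .$$
*If $F=L$, the model has at most $|L|M$ states. Consequently, for every $h\ge1$,*
$$\operatorname{gap}(h)\le 8(\tau-2)\sqrt d\,\Big(\frac{\lambda|F|}{h}\Big)^{2/d}.$$

**Example 3.1.** In Example 1.1, take $F=L$ and $d=2$. The theorem gives $\operatorname{gap}(h)\le34/h$. Appendix B shows that $\operatorname{gap}(h)\ge1/(22h)$. Thus this single game has a gap of order exactly $1/h$, and no finite observation length yields its true value.

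### 3.2 THE CONVERSION

The hidden states of $\nu$ are selected histories of $\mu$. After each move, the defender replaces the current history by a random selected one, chosen so that the forecast is almost preserved on average.

---

**Algorithm 1** Converting a strategy into a hidden Markov model.

**Input:** a shift-invariant strategy $\mu$, checkpoints $F$, accuracy $\varepsilon$.

1. Choose $l\in F$ with $P(l)>0$ and set $S=\{l\}$.
2. While some $w\in S$ is unprocessed, process it as follows. For each $a$ with $P(wa)>0$:
   - If $a\in F$, look for a distribution $\gamma$ on the members of $S$ ending at $a$ such that $\|y(wa)-\sum_s\gamma(s)y(s)\|_\infty\le\varepsilon$. If one exists, set $\gamma_{wa}=\gamma$.
   - If $a\notin F$ or none exists, add $wa$ to $S$ and let $\gamma_{wa}$ be the point mass at $wa$.
3. Return the chain on $S$ that moves from $w$ by drawing $a$ from $P(\cdot\mid w)$ and then the next state from $\gamma_{wa}$. Start it in a stationary distribution and project each state to its last vertex.

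---

Each search in step 2 is a linear feasibility problem. The procedure is a randomized variant of the *folding* of Klaška et al. [2021], which merges a history with one similar history. Covering the forecasts in that way can take on the order of $\varepsilon^{-(d-1)}$ representatives. For convex combinations, the next lemma gives $\varepsilon^{-d/2}$.

**Lemma 3.1.** *Let $y_1,\dots,y_k$ lie in an affine subspace of dimension at most $d-1$ of a normed space, with pairwise distances at most $1$. Let $0<\varepsilon\le1$. If each point is at distance more than $\varepsilon$ from the convex hull of its predecessors, then $k\le(8\sqrt d/\varepsilon)^{d/2}$.*

The proof enlarges the hull by a ball, as in the classical polytope approximations of Dudley [1974] and Bronshtein and Ivanov [1975]. Related estimates for growing hulls appear in Marinov et al. [2026].

## 4 LOWER BOUND THEOREMS

Call a patrolling game **basic** if it has one unit, all target values are $1$, and all attacks last three turns. Coverage may be fractional. By Lemma 2.2, $d(l)$ is then at most the out-degree of $l$.

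**Theorem 4.1.** *Fix an integer $d\ge2$. For all sufficiently large $h$ there is a basic patrolling game with $O(\log^6h)$ locations, having checkpoints of out-degree $d$ and spacing $O(\log h)$, such that*
$$\operatorname{gap}(h)=\Omega\big(h^{-2/d}/\log^3h\big).$$
*The implied constants depend only on $d$.*

Hence the exponent in Theorem 3.1 cannot be increased for any $d\ge2$, even if the constant may grow polynomially with $|L|$. These games have larger out-degree between checkpoints. The next result gives nearly the same exponent on a fixed graph.

**Theorem 4.2.** *For every integer $\Delta\ge8$ there is a graph of out-degree $\Delta$ with the following property. For all sufficiently large $h$, some basic patrolling game on it satisfies*
$$\operatorname{gap}(h)=\Omega\big(h^{-2/(\Delta-7)}/\log^2h\big).$$
*The implied constant depends only on $\Delta$.*

By Theorem 3.1, every basic game on that graph has a gap of $O(h^{-2/\Delta})$.

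Both constructions force the defender to run a counter. Its value is stored in the probabilities of the next move, in the spirit of observable operator models [Jaeger, 2000]. An unrestricted attacker can wait for a history along which the counter overflows, and this history also corrects the defender's small deviations. An attacker with a short window cannot distinguish overflow from a far more likely burst of noise.

## 5 CONCLUSIONS

A guarantee against bounded observation can be converted into a guarantee against the whole history. The loss decays with exponent $2/d$, which is optimal in terms of the dimension at checkpoints. The games in Theorems 4.1 and 4.2, including their numbers of targets, vary with $h$. For a single fixed game, we have shown the rate to be attained only when $d=2$. The worst rate of a fixed game in higher dimension remains open.

## A PROOFS

### A.1 THE PROOF OF LEMMA 2.1

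Put $k=h+\tau-1$, and let $\pi_\theta$ be the law under $\mu$ of the $k$ positions starting at time $\theta$. The inequality $V_I(\mu)\ge\xi$ holds exactly when every $\pi=\pi_\theta$ satisfies
$$\sum_{p\in L^k\text{ beginning with }i}\pi(p)\big(G_j^{|i|-1}(p)-\xi\big)\ge0\qquad(i\in I,\ j\in T).$$
These inequalities pass to a limit point $\pi$ of the averages $\frac1n\sum_{\theta<n}\pi_\theta$. By telescoping, $\pi$ has the same marginal $\bar\pi$ on its first and last $k-1$ coordinates.

Start with $\bar\pi$, and after a context $u\in L^{k-1}$ choose $a$ with probability $\pi(ua)/\bar\pi(u)$. This defines a shift-invariant Markov strategy $\mu'$ whose windows of length $k$ have law $\pi$. Hence $V_I(\mu')\ge V_I(\mu)$.

By shift-invariance, the payoff conditional on $w$ with $|w|\le h$ is an average of the payoffs conditional on contexts of length $h$ ending in $w$. This proves the last claim. ∎

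### A.2 THE PROOF OF LEMMA 2.2

Residual payoffs and constants depend only on the first $\tau-1$ vertices of $q$, which gives the first bound. In a patrolling game, the factors contributed by $u$ and by $q_0=l$ are constant. So every residual payoff lies in the span of $1$ and the functions $\prod_{t=1}^k(1-\Gamma(q_t,j))$, where $j\in T$ and $1\le k\le\tau-2$. ∎

### A.3 THE PROOF OF LEMMA 3.1

Let $m\le d-1$ be the dimension of the affine hull. If $m=0$, then $k=1$. Otherwise, the theorem of John [1948] gives a Euclidean norm with $\|x\|\le|x|\le r\|x\|$, where $r=\sqrt m$. Let $D$ be its ball of radius $r$. Let $\omega_m$ be the volume of the Euclidean unit ball, and put $K_i=\operatorname{conv}(y_1,\dots,y_i)$.

For $i>1$, some Euclidean unit vector $e$ satisfies $\langle e,y_i\rangle\ge\max_{x\in K_{i-1}}\langle e,x\rangle+\varepsilon$. Thus a cap of $y_i+D$ of height $\varepsilon$ lies outside $K_{i-1}+D$, up to its boundary. The cap contains a cone of height $\varepsilon$ and base radius $\sqrt{2r\varepsilon-\varepsilon^2}\ge\sqrt{r\varepsilon}$. Each point, including the first, therefore adds at least the volume of this cone to $K_i+D$.

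Since $K_k+D$ lies in a ball of radius $2r$,
$$k\,\omega_{m-1}(r\varepsilon)^{(m-1)/2}\,\frac{\varepsilon}{m}\le\omega_m(2r)^m .$$
Using $\omega_m\le2\omega_{m-1}$ and $m\le2^{(m+1)/2}$, we obtain
$$k\le m(4r/\varepsilon)^{(m+1)/2}\le(8\sqrt d/\varepsilon)^{d/2}.\qquad∎$$

### A.4 THE PROOF OF THEOREM 3.1

Let $\xi=V_h(\mu)$. Replace $\mu$ by the strategy from Lemma 2.1 and run Algorithm 1. Step 1 is possible because $\mu$ is shift-invariant and every infinite path meets $F$.

**The selected histories are short.** By Lemma 3.1, at most $M$ members of $S$ end at any given checkpoint. The set $S$ is closed under nonempty prefixes, so each member visits $F$ at most $|F|M$ times. Each member starts in $F$, and each visit is followed by at most $\lambda-1$ consecutive vertices outside $F$. Hence all members have length at most $\lambda|F|M\le h$.

It follows that the algorithm stops, and that $\int G_j\,d\mu_w\ge\xi$ for all $w\in S$ and $j\in T$. If $F=L$, then $|S|\le|L|M$.

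**Payoffs change little.** Let $\nu_w$ be the law of the projected chain started at $w\in S$. Suppose $w$ ends at $l$, $1\le k\le\tau-1$, and $ul$ is a path with $|u|=\tau-1-k$. We claim that
$$\Big|\int G_j(uq)\,d\nu_w(q)-\int G_j(uq)\,d\mu_w(q)\Big|\le(k-1)\varepsilon .$$
For $k=1$ only the first move matters, and it has the same law under both measures. For $k\ge2$, put $f(q)=G_j(ulq)$. This is a residual payoff at each successor of $l$. The two integrals equal
$$\sum_aP(a\mid w)\sum_s\gamma_{wa}(s)\int f\,d\nu_s\qquad\text{and}\qquad\sum_aP(a\mid w)\int f\,d\mu_{wa}.$$
By induction, replacing each $\nu_s$ by $\mu_s$ changes the first expression by at most $(k-2)\varepsilon$. By the choice of $\gamma_{wa}$, the result is within $\varepsilon$ of the second. This proves the claim.

Taking $k=\tau-1$ gives $\int G_j\,d\nu_w\ge\xi-(\tau-2)\varepsilon$ for every hidden state $w$. By the Markov property, the future under $\nu$ after any physical history is a mixture of the measures $\nu_w$. Hence $V(\nu)\ge\xi-(\tau-2)\varepsilon$.

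For the bound on the gap, take $\varepsilon=8\sqrt d(\lambda|F|/h)^{2/d}$. If this exceeds $1$, the bound is trivial. ∎

### A.5 FROM GENERAL PAYOFFS TO COVERAGE

**Lemma A.1.** *For every game with $\tau=3$ there is a basic patrolling game whose gap at $h$ is at least the original gap at $h+2$, for all $h$. Its graph depends only on the original graph and has at most $4|L|^3$ locations. It maps to the original graph by a homomorphism that preserves out-degrees.*

*Proof.* The locations are pairs $(l_0l_1l_2,c)\in L^3\times\mathbb Z_4$, and such a pair is mapped to $l_2$. Its routes lead to $(l_1l_2l_3,c+1)$ for $(l_2,l_3)\in R$. The targets are pairs $(j,c)\in T\times\mathbb Z_4$, with
$$\Gamma\big((p,c'),(j,c)\big)=\begin{cases}G_j(p)&\text{if }c'=c,\\ 1&\text{if }c'=c+1,\\ 0&\text{otherwise.}\end{cases}$$
An attack on $(j,c)$ is caught with certainty unless it starts at clock value $c+2$. In that case its payoff is $G_j$ of the three original locations visited during the attack.

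Given a strategy in the new game, condition on its first location and project it. Histories then correspond bijectively, so the value does not decrease. Hence the new $V^*$ is at most the old one.

Conversely, lift a shift-invariant strategy of the old game using an independent uniform clock. A new window of length $h$ reveals the clock and an old window of length $h+2$. By Lemma 2.1, the new $V_h^*$ is at least the old $V_{h+2}^*$. ∎

### A.6 GAMES THAT SIMULATE MACHINES

A **machine** is a finite, strongly connected directed multigraph with the following data.

- Each node has finitely many **configurations**, each either **live** or **terminal**. One live configuration at each node is called **fresh**.
- Each configuration $s$ has a distribution $p_s$ on the arcs leaving its node. If $s$ is live and $p_s(a)>0$, it has a successor $s\cdot a$ at the head of $a$.
- There is a start node, with fresh configuration $s_0$. Some arcs into it are **reset arcs**, and they always lead to $s_0$. Every $p_s$ gives the reset arcs total probability at least $1/2$.

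The **lifetime** is the least number of transitions from a fresh configuration to a terminal one.

For a live $s$ at node $v$, let $x_s(a,a')=p_s(a)p_{s\cdot a}(a')$ be the law of the next two arcs. Let $Q_v$ be the convex hull of these laws. By norm duality, every distribution $x$ on such pairs satisfies
$$\operatorname{dist}_1(x,Q_v)=\max\big\{\langle\phi,x\rangle-c:\ \|\phi\|_\infty\le1,\ |c|\le1,\ c\ge\langle\phi,x_s\rangle\text{ for all live $s$ at }v\big\}.$$
The feasible pairs $(\phi,c)$ form a polytope that does not depend on $x$.

The **game of the machine** has the arcs as locations and consecutive arcs as routes. We say that a history ends at node $v$ if its last arc enters $v$. There is one plan for each node $v$ and each vertex $(\phi,c)$ of its polytope. The payoff of this plan on $(e,a,a')$ is $\frac12-\frac14(\phi(a,a')-c)$ if $e$ enters $v$, and $1$ otherwise. All payoffs lie in $[0,1]$. If the next two arcs from $v$ have law $x$, the least expected payoff is
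$$\tfrac12-\tfrac14\operatorname{dist}_1(x,Q_v).\tag{1}$$

**Lemma A.2.** *Let $0<\varepsilon\le1$. If the lifetime $N$ is at least $2(h+|L|+1)\ln(12|L|/\varepsilon)$, then $V_h^*\ge\frac12-\frac\varepsilon8$.*

*Proof.* Put $\theta=\varepsilon/12$. Define a chain whose state is an arc together with a configuration $s$ at its head. With probability $\theta$, it takes a uniformly random outgoing arc and the fresh configuration there. Otherwise it draws $a$ from $p_s$, and takes $s\cdot a$ if $s$ is live and the fresh configuration if $s$ is terminal. Start the chain in a stationary distribution.

Every available arc is taken with probability at least $\theta/|L|$, and some location has stationary probability at least $1/|L|$. By strong connectivity, each window in $L^h$ has probability at least $(\theta/|L|)^{h+|L|}$.

Each step produces a fresh configuration with probability at least $1/2$. A step that does not is a transition of the machine. A terminal configuration therefore requires $N$ consecutive non-fresh steps, and has stationary probability at most $2^{-N}$. Conditional on any window, the current configuration is terminal with probability at most $2^{-N}(|L|/\theta)^{h+|L|}\le\theta$.

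From a live $s$, the law of the next two arcs is within $\ell_1$-distance $4\theta$ of $x_s$. Conditional on any window, it is therefore within $6\theta=\varepsilon/2$ of $Q_v$. Now apply (1). ∎

Call a function $f$ on the configurations of a node **$A$-linear** if $f(s)=\langle\phi,p_s\rangle$ for some $\phi$ with $\|\phi\|_\infty\le A$. The constant $1$ is $1$-linear.

**Lemma A.3.** *Suppose $V(\mu)\ge\frac12-\frac\varepsilon4$, where $0<\varepsilon\le1/4$. To each history $w$ one can assign a distribution on the live configurations of its node, with expectation $\mathrm E_w$, such that*
$$\|P(\cdot\mid w)-\mathrm E_wp_s\|_1\le\varepsilon,\tag{2}$$
$$\big|P(a\mid w)\,\mathrm E_{wa}f-\mathrm E_w[p_s(a)f(s\cdot a)]\big|\le2A\varepsilon\tag{3}$$
*whenever $P(wa)>0$ and $f$ is $A$-linear at the head of $a$. If out-degrees are at most $\Delta$, some history $w_0$ ending at the start node satisfies, for all $A$-linear $f$,*
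$$|\mathrm E_{w_0}f-f(s_0)|\le12\Delta A\varepsilon.\tag{4}$$

*Proof.* Let $x(w)$ be the law of the next two arcs after $w$. By (1), we can choose the distribution so that $\|x(w)-\mathrm E_wx_s\|_1\le\varepsilon$. Taking first marginals gives (2).

For $f(s)=\langle\phi,p_s\rangle$, consider
$$\sum_{a'}\phi(a')\,x(w)(a,a')=P(a\mid w)\,\langle\phi,P(\cdot\mid wa)\rangle .$$
The left side is within $A\varepsilon$ of $\mathrm E_w[p_s(a)f(s\cdot a)]$. By (2) at $wa$, the right side is within $A\varepsilon$ of $P(a\mid w)\mathrm E_{wa}f$. This gives (3).

By (2), after any history $w$ some reset arc $a$ has probability at least $1/(4\Delta)$. For this arc, (2) and (3) give $P(a\mid w)\,|\mathrm E_{wa}f-f(s_0)|\le3A\varepsilon$. Take $w_0=wa$. ∎

### A.7 THE PROOF OF THEOREM 4.1

Implied constants depend only on $d$. Let $n$ be large, and put $B=nd$, $K=2^B$ and $\delta=2^{-n}$.

**The counter.** Identify $i\in\{0,\dots,K-1\}$ with its $B$ bits. The top $2n$ bits form an integer $r_i<4^n$. The remaining bits are the binary digits of a point $g_i\in(\delta\mathbb Z\cap[0,1))^{d-2}$. Define
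$$z_i=2+|g_i|^2-r_i\delta^2\in(1,d],\qquad y_i=(g_i,z_i),$$
$$\psi_i(g,z)=2\langle g_i,g\rangle-z+c_i,\qquad c_i=2+\delta^2-|g_i|^2-r_i\delta^2 .$$
Then $\psi_i(y_j)=\delta^2-|g_i-g_j|^2+(r_j-r_i)\delta^2\le1$. In particular,
$$\psi_i(y_i)=\delta^2,\qquad\psi_i(y_j)\le0\quad\text{for }j<i.\tag{5}$$

**The machine.** The following $2B+3$ nodes form a cycle in the order listed. Each arc is either a *forward* arc to the next node or a reset arc.

1. *The hub* is the start node. Its configurations are $j=0,\dots,K-1$. Configuration $K-1$ is the only terminal one in the machine. There are one forward arc and $d-1$ reset arcs, with $p_j=(1,y_j)/(1+\|y_j\|_1)$. The forward probability lies in $[\frac1{2d},\frac12]$, and the forward arc leads to $(j,\text{empty string})$.
2. *Guess nodes* $k=0,\dots,B$ have configurations $(j,b)$ with $j\le K-2$ and $b\in\{0,1\}^k$. Their *registers* are the coordinates of $y=y_j$, the bits of $b$, and $t=2\langle g_b,g_j\rangle$, where missing bits of $b$ count as zero. For $k<B$, forward arcs $0$ and $1$ each have probability $1/4$ and append their bit to $b$. For $k=B$, a single forward arc, the *alarm*, has probability $\frac12\max(\psi_b(y_j),0)$ and leads to configuration $b$. By (5), this requires $b\le j$.
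3. *Check nodes* $k=1,\dots,B$ have configurations $b\le K-2$, with the bits as registers. Of the forward arcs $0$ and $1$, the one equal to bit $k$ of $b$ has probability $1/2$ and the other has probability $0$. The configuration is unchanged.
4. *The exit* has the same configurations and registers as a check node. Its forward arc has probability $1/2$ and leads to $b+1$ at the hub.

Registers are nonnegative and $O(1)$, so at each node their sum is at most some $Z=O(B)$. Away from the hub, each register has its own reset arc, whose probability is the value of the register divided by $2Z$. One further reset arc takes the remaining probability. Thus registers are $O(B)$-linear, out-degrees are $O(B)$, and $|L|=O(B^2)$.

The fresh configurations are those with all indices and bits zero. From a fresh configuration, the first hub index is at most $1$. The index grows by at most one between visits to the hub, and an increase takes a full cycle. So the lifetime is at least $(K-2)(2B+3)$.

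**The unrestricted attacker.** Let $\varepsilon=c\delta^2/B^3$, and suppose $V(\mu)\ge\frac12-\frac\varepsilon4$. Call a history $w$ ending at the hub **$i$-good** if
$$\|\mathrm E_wp_s-p_i\|_\infty\le CB^3\varepsilon .$$
We choose $C\ge1$ large, and then $c>0$ small. The implied constants in the four steps below depend on neither. By (4), a $0$-good history exists. Starting from an $i$-good history, we extend it step by step and write $\mathrm E$ for the expectation at the current history.

*Leaving the hub.* By (2), the forward arc $a$ has probability at least $1/(4d)$. The vector $p_j(a)y_j$ consists of the reset probabilities of $j$. So after $a$, (2) and (3) give
$$\mathrm Ey=y_i+O(CB^3\varepsilon).$$
If $i=K-1$, this yields $\mathrm E\psi_{K-1}(y)>0$ for small $c$. That contradicts (5), since all configurations here have $j\le K-2$. Hence no $(K-1)$-good history exists. From now on, let $i\le K-2$.

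*Guessing.* Follow the arcs that spell $i$. Each has probability $1/4$ in every configuration. By (2) and (3), $\mathrm E_{wa}f=\mathrm E_wf(s\cdot a)+O(B\varepsilon)$ for every register $f$.

Such a step copies $y$ and the old bits and sets the new bit to a constant. It also adds $2\langle e,g_j\rangle$ to $t$, where the vector $e$ depends only on the arc. Along our path these vectors are nonnegative and sum to $g_i$.

Let $H_k$ indicate that bit $k$ of $b$ differs from bit $k$ of $i$. This function is $O(B)$-linear. At the last guess node we have
$$\mathrm EH_k=O(B^2\varepsilon),\qquad\mathrm Ey=y_i+O(CB^3\varepsilon),\qquad\mathrm Et=2|g_i|^2+O(CB^3\varepsilon).$$

*The alarm.* Since all $c_b$ are $O(1)$, every configuration satisfies
$$\psi_b(y_j)=t-z_j+c_b\ge t-z_j+c_i-O(1)\sum_kH_k .$$
The expectation of the right side is at least $\delta^2-O(CB^3\varepsilon)$. By (2), the alarm has probability at least $\delta^2/4$ for small $c$. After the alarm, (3) gives, for every $k$,
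$$\mathrm EH_k=O(B^2\varepsilon/\delta^2)\le\frac1{16B}.$$

*Checking.* Follow the bits of $i$ again. Put $q=(1-\frac1{2B})^{-1}$, so $q^B\le2$. While all $\mathrm EH_k\le\frac1{4B}$, the required arc has probability at least $1/(2q)$ by (2). By (3), the new $\mathrm EH_k$ is then at most $q(\mathrm EH_k+O(B\varepsilon))$. Inductively, all these expectations stay below $\frac1{8B}+O(B^2\varepsilon)\le\frac1{4B}$.

At check node $k$, the chosen arc $a$ satisfies $p_s(a)H_k(s)=0$ for every $s$. So $\mathrm EH_k$ drops to $O(B\varepsilon)$ at that step, and is $O(B^2\varepsilon)$ at the exit. Configurations other than $i$ therefore have total weight $O(B^3\varepsilon)$ at the exit.

After the forward arc from the exit, (2) and (3) give $\|\mathrm Ep_s-p_{i+1}\|_\infty=O(B^3\varepsilon)$. This constant does not depend on $C$, so for large $C$ the history is $(i+1)$-good.

Induction produces a $(K-1)$-good history, a contradiction. Thus $V^*\le\frac12-\frac\varepsilon4$.

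**The gap.** Now fix $C$ and $c$. We have $\ln(12|L|/\varepsilon)=O(B)$. So for some $c'>0$ and all large $n$, Lemma A.2 applies to length $h+2$ whenever $h\le c'K$. Given a large $h$, choose the least such $n$. Then $K=O(h)$ and $\delta^2=K^{-2/d}$, so
$$\operatorname{gap}(h+2)\ge\varepsilon/8=\Omega\big(h^{-2/d}/\log^3h\big).$$
The arcs entering the hub are checkpoints of out-degree $d$ and spacing $2B+3$. Apply Lemma A.1 and take their preimages as checkpoints. The resulting game has $O(B^6)$ locations. ∎

### A.8 THE PROOF OF THEOREM 4.2

Put $m=\Delta-7$. Implied constants depend only on $m$. Let $n$ be large, and put $\delta=2^{-n-1}$ and $\rho=m(n+1)$.

Encode the empty bit string by $1/2$, and let appending a bit $b$ change a code $x$ to $(x+b)/2$. Strings of length at most $n$ receive distinct multiples of $\delta$ in $(0,1)$.

**The machine.** The nodes are $1,\dots,m$. Each has $m+4$ reset arcs to node $1$ and three *control arcs*: loops $0$ and $1$, and an arc $\#$ to the cyclically next node. This graph has out-degree $\Delta$ and does not depend on $n$.

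A configuration at node $k$ is a pair of vectors of codes, $u\in\mathbb R^k$ and $v\in\mathbb R^{m-k+1}$. The control arcs act as follows.

- Arc $b\in\{0,1\}$ replaces $u_k$ by $(u_k+b)/2$.
- For $k<m$, arc $\#$ appends the coordinate $1/2$ to $u$ and deletes $v_1$.
- For $k=m$, arc $\#$ replaces $(u,v)$ by $((1/2),u)$ and ends a *round*.

A round starts with $u=(1/2)$ and with $v$ holding a counter of $m$ blocks of $n$ bits, least significant first. At node $k$, the machine writes block $k$ of the incremented counter into $u_k$, bit by bit, and then takes $\#$. The configuration determines which control arc is due. Indeed, $v_1$ holds the old block, and a carry enters it exactly when the blocks in $u_1,\dots,u_{k-1}$ are all zero. A round takes $\rho$ steps.

The configurations of the machine are the distinct configurations $s_0,\dots,s_D$ of the run from counter $0$ to counter $2^{nm}-1$. Here $D=(2^{nm}-1)\rho$, and only $s_D$ is terminal. The first configuration at each node is fresh, so the lifetime is at least $(2^{nm}-2)\rho$.

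The distribution $p_s$ gives probability $1/2$ to the control arc that is due, and $0$ to the other two. The first $m+3$ reset arcs receive the coordinates of $(u,v,|u|^2,|v|^2)/(4m+4)$, which sum to at most $1/2$. The last reset arc receives the remainder.

**The unrestricted attacker.** At the node of $s_t$, define
$$f_t(s)=|u(s)-u(s_t)|^2,\qquad g_t(s)=|v(s)-v(s_t)|^2 .$$
Both functions are $A$-linear for some $A=O(1)$, and $f_t(s)+g_t(s)\ge\delta^2$ for $s\ne s_t$.

Let $a_t$ be the control arc due at $s_t$, and let $s$ be live with $p_s(a_t)>0$. If $a_t$ does not end a round, then
$$f_{t+1}(s\cdot a_t)\le f_t(s),\qquad g_{t+1}(s\cdot a_t)\le g_t(s).\tag{6}$$
If it ends a round, then
$$f_{t+1}(s\cdot a_t)=0,\qquad g_{t+1}(s\cdot a_t)=f_t(s).\tag{7}$$

Put $\varepsilon=c\delta^2/\rho^2$ and $\eta=12\Delta A\varepsilon$. Choose the constant $c>0$ so that $8\rho\eta/\delta^2+2\varepsilon\le1/(4\rho)$. Let $q=(1-\frac1{4\rho})^{-1}$ and $e_i=\eta(q+\dots+q^{i+1})$. Since $q^{2\rho}\le2$, we have $e_i\le4\rho\eta$ for $i<2\rho$.

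Suppose $V(\mu)\ge\frac12-\frac\varepsilon4$. We claim that for each $t\le D$, some history $w_t$ ending at the node of $s_t$ satisfies
$$\mathrm E_{w_t}f_t\le e_i,\qquad\mathrm E_{w_t}g_t\le e_{\rho+i},\qquad\text{where }i=t\bmod\rho .$$
For $t=0$ this follows from (4). Whenever the claim holds at $t$, configurations other than $s_t$ have weight at most $8\rho\eta/\delta^2<1$. If $t<D$, then (2) gives $P(a_t\mid w_t)\ge1/(2q)$, and we set $w_{t+1}=w_ta_t$.

Within a round, (3) and (6) replace each bound $e_k$ by at most $q(e_k+\eta)=e_{k+1}$. At the end of a round, (3) and (7) give the bounds $q\eta=e_0$ and $q(e_{\rho-1}+\eta)=e_\rho$. This proves the claim.

At $t=D$, the terminal configuration $s_D$ must have positive weight, which is impossible. Thus $V^*\le\frac12-\frac\varepsilon4$.

**The gap.** Here $|L|=O(1)$ and $\ln(12|L|/\varepsilon)=O(n)$. So for some $c'>0$ and all large $n$, Lemma A.2 applies to length $h+2$ whenever $h\le c'2^{nm}$. The least such $n$ gives
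$$\operatorname{gap}(h+2)\ge\varepsilon/8=\Omega\big(h^{-2/m}/\log^2h\big).$$
Lemma A.1 completes the proof. ∎

## B THE RUNNING EXAMPLE

Fix a history ending at $o$, and let $s_t$ be the conditional probability that the next $t+1$ locations avoid $o$. Then $s_0=1$. At position $t$ of this excursion, the expected payoff is $s_{t+2}/s_t$ for even $t$ and $1-s_{t+2}/s_t$ for odd $t$.

Suppose $V(\mu)\ge\frac12+\varepsilon$ with $\varepsilon>0$. The boat visits $o$ with positive probability, since otherwise the payoff at $b$ is zero. After such a visit, $s_{2k}\ge(\frac12+\varepsilon)^k$ and $s_{2k+1}\le(\frac12-\varepsilon)^k$. For large $k$ this contradicts $s_{2k+2}\le s_{2k+1}$. Hence $V^*\le1/2$.

Now put $\varepsilon=1/(8h)$ and $s_0=s_1=1$. Define
$$s_{t+2}=\big(\tfrac12+(-1)^t\varepsilon\big)s_t\quad(t\le h),\qquad s_{t+2}=\tfrac12s_t\quad(t>h).$$
For even $t$, the ratio $s_{t+1}/s_t$ is at most $1$. For odd $t$, it is at most $\frac12(1-2\varepsilon)^{-(h+1)}\le1$. So these numbers are the tail probabilities of an excursion length with finite mean. Take the stationary strategy with independent excursions of this law. Position $t$ then has probability proportional to $s_t$.

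A window of length $h$ that contains $o$ either ends at $o$ or determines a position $t\le h-2$. Its payoff is at least $\frac12+\varepsilon$.

Any other window reveals only that $t\ge h-1$ and the parity of $t$. The least compatible $t$ is at most $h$ and has payoff $\frac12+\varepsilon$. Its conditional probability is at least $\frac12-\varepsilon\ge\frac38$, because $s_{t+2}\le(\frac12+\varepsilon)s_t$ for all $t$. Every other position has payoff at least $1/2$. Therefore
$$\operatorname{gap}(h)\ge\frac3{64h}\ge\frac1{22h}.\qquad∎$$
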